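# A Single Identity for the Spectral Bounds on Disturbance Propagation in Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the bounds of Siami and Motee on the squared $\mathcal H_2$-norm of a stable linear network driven by white noise of identity covariance. In coordinates where the states are uncorrelated, the diagonal of the Lyapunov equation expresses this quantity as a sum of $n$ ratios. One choice of such coordinates yields the lower bound and, for a nonzero output matrix, its equality case. Another yields the upper bound, which assumes that the symmetric part of the state matrix is stable. No estimate of a matrix exponential is needed, and no trace inequality or majorization theorem is quoted. We also recover the lower bound for stable cyclic networks with equal decay rates.

## I. Introduction

Cyclic feedback networks are standard models of biochemical regulation, and the secant criterion gives a sufficient condition for their stability [1], [2]. In [3], Siami and Motee study how much noise such networks accumulate. Their main result bounds the steady-state output variance of a stable linear system from below in terms of the eigenvalues of the state matrix $A$. When the symmetric part of $A$ is also stable, its eigenvalues give an upper bound.

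The two bounds have separate justifications in [3]. The lower bound comes from putting $A$ in Schur form, estimating a trace involving $e^{At}$ at each time, and integrating. The case of full state output appears earlier in [4]. The upper bound is quoted from Komaroff [5] without proof. The route to it that we know combines von Neumann's trace inequality with the majorization of the eigenvalues of $e^{At}e^{A^{\mathrm T}t}$ by those of $e^{(A+A^{\mathrm T})t}$ [6], [7]. We have not had access to the text of [5], so our comparison is with [3] and with this route.

In this paper, both bounds and the equality case are read off from one algebraic identity, equation (7) below. The bounds are not new; our contribution is their common derivation. Several of its ingredients have precedents. The diagonal of a Lyapunov equation with diagonal solution is a familiar tool for balanced realizations [8]. In [9, Lemma 2], a Lyapunov-type equation is tested on the eigenvectors of its solution in order to remove a skew-symmetric term. In [10], the state matrix is triangularized in whitened coordinates in order to decompose entropy production. The last estimate in our proof adapts the summation-by-parts proof of von Neumann's inequality (see, e.g., [11]).

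Throughout, $(\cdot)^{\mathrm T}$ and $(\cdot)^{\mathrm H}$ are the transpose and the conjugate transpose, $\|\cdot\|$ is the Euclidean norm, $\mathrm j=\sqrt{-1}$, and $A_s=(A+A^{\mathrm T})/2$. A matrix is Hurwitz if its eigenvalues have negative real parts. Eigenvalues are counted with multiplicity, and those of a symmetric matrix $M$ are ordered as $\lambda_{\min}(M)=\lambda_1(M)\le\dots\le\lambda_n(M)$.

## II. Problem Formulation

Let $A\in\mathbb R^{n\times n}$ be Hurwitz, let $C\in\mathbb R^{m\times n}$, and consider

$$\dot x=Ax+\xi,\qquad y=Cx,\qquad x(0)=0, \tag{1}$$

where $\xi$ is zero-mean white noise of identity covariance.

**Definition 1.** With $Q=C^{\mathrm T}C$, the performance measure of (1) is its squared $\mathcal H_2$-norm

$$\rho_{\rm ss}(A;Q)=\lim_{t\to\infty}\mathbf E\big[x(t)^{\mathrm T}Qx(t)\big].$$

The covariance of $x(t)$ tends to the positive definite matrix $X=\int_0^\infty e^{At}e^{A^{\mathrm T}t}\,dt$, and we have the standard relations

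$$AX+XA^{\mathrm T}=-I,\qquad \rho_{\rm ss}(A;Q)=\mathbf{Tr}(QX). \tag{2}$$

The first follows by integrating the derivative of $e^{At}e^{A^{\mathrm T}t}$, and the second restates Definition 1. Our other tools are triangularization over $\mathbb C$, the Gram–Schmidt process, the spectral theorem and the Cauchy–Schwarz inequality.

## III. The Main Result

The following is [3, Theorem 1].

**Theorem 1.** *Let $A$ be Hurwitz and $Q=C^{\mathrm T}C$. Then*

$$\rho_{\rm ss}(A;Q)\ \ge\ -\sum_{i=1}^n\frac{\lambda_{\min}(Q)}{2\,\mathbf{Re}\,\lambda_i(A)}. \tag{3}$$

*For $Q\neq0$, equality holds in (3) if and only if*

$$A^{\mathrm T}A=AA^{\mathrm T}\quad\text{and}\quad\lambda_1(Q)=\dots=\lambda_n(Q). \tag{4}$$

*If $A_s$ is Hurwitz, then also*

$$\rho_{\rm ss}(A;Q)\ \le\ -\sum_{i=1}^n\frac{\lambda_i(Q)}{2\lambda_i(A_s)}. \tag{5}$$

*Proof.* **The identity.** Let $W=[w_1,\dots,w_n]$ be any basis of $\mathbb C^n$ such that $\|w_i\|=1$ for all $i$ and $D=W^{\mathrm H}XW$ is diagonal. Let $V=[v_1,\dots,v_n]$ be the dual basis, defined by $W^{\mathrm H}V=I$, and put $B=V^{-1}AV$. Then $X=VDV^{\mathrm H}$. Multiplying the Lyapunov equation in (2) by $W^{\mathrm H}$ on the left and $W$ on the right gives

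$$BD+(BD)^{\mathrm H}=-W^{\mathrm H}W. \tag{6}$$

The diagonal of (6) reads $2D_{ii}\,\mathbf{Re}\,B_{ii}=-1$. Hence

$$\boxed{\ \rho_{\rm ss}(A;Q)=\sum_{i=1}^n\frac{v_i^{\mathrm H}Qv_i}{-2\,\mathbf{Re}\,B_{ii}}\ } \tag{7}$$

with positive denominators. We make two choices of $W$.

**The lower bound.** Take a basis in which $A^{\mathrm T}$ is upper triangular. Orthogonalize it by Gram–Schmidt in the inner product $u^{\mathrm H}Xv$, and scale the resulting vectors to Euclidean length one to obtain $W$. The span of the first $k$ vectors is unchanged for each $k$, so $B^{\mathrm H}=W^{-1}A^{\mathrm T}W$ is still upper triangular. Thus the $B_{ii}$ are the eigenvalues of $A$. Since $w_i^{\mathrm H}v_i=1$ and $\|w_i\|=1$, Cauchy–Schwarz gives $\|v_i\|\ge1$, with equality only if $v_i=w_i$. Writing $q=\lambda_{\min}(Q)$, we have

$$v_i^{\mathrm H}Qv_i\ \ge\ q\|v_i\|^2\ \ge\ q, \tag{8}$$

and (7) gives (3).

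**The equality case.** Suppose that $Q\ne0$ and that (3) is an equality. Then both inequalities in (8) are equalities for every $i$. By the first, the positive semidefinite matrix $Q-qI$ annihilates a basis, so $Q=qI$ and $q>0$. By the second, $V=W$, so $W$ is unitary. The right side of (6) is now $-I$, which forces the triangular matrix $BD$ to be diagonal. Hence $B$ is diagonal and $A=WBW^{\mathrm H}$ is normal.

Conversely, if $A=U\Gamma U^{\mathrm H}$ with $U$ unitary and $\Gamma$ diagonal, the integral defining $X$ equals $U(-2\,\mathbf{Re}\,\Gamma)^{-1}U^{\mathrm H}$. This gives equality in (3) for $Q=qI$.

**The upper bound.** Take for $W$ a real orthonormal eigenbasis of $X$, so that $V=W$. The matrix $R=(-2A_s)^{-1}$ is positive definite, and $-2B_{ii}=-2v_i^{\mathrm T}Av_i=v_i^{\mathrm T}R^{-1}v_i$. Cauchy–Schwarz for $R^{1/2}v_i$ and $R^{-1/2}v_i$ gives $(v_i^{\mathrm T}Rv_i)(v_i^{\mathrm T}R^{-1}v_i)\ge1$. Therefore (7) yields the first inequality in

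$$\rho_{\rm ss}(A;Q)\ \le\ \sum_{i=1}^n(v_i^{\mathrm T}Qv_i)(v_i^{\mathrm T}Rv_i)\ \le\ \sum_{i=1}^n\lambda_i(Q)\lambda_i(R). \tag{9}$$

The second inequality holds for all positive semidefinite $Q$ and $R$. If they are orthogonal projections, every factor lies in $[0,1]$. The middle sum is then at most $\min(\mathbf{Tr}\,Q,\mathbf{Tr}\,R)$, which equals the right sum. In general, set $\lambda_0(Q)=0$ and write

$$Q=\sum_{k=1}^n\alpha_kE_k,\qquad \alpha_k=\lambda_k(Q)-\lambda_{k-1}(Q)\ge0,$$

where $E_k$ is the orthogonal projection onto the span of vectors $k,\dots,n$ of an ordered orthonormal eigenbasis of $Q$. Then $\lambda_i(Q)=\sum_k\alpha_k\lambda_i(E_k)$ as well. Write $R=\sum_l\mu_lF_l$ in the same way, and add the inequalities for the pairs $(E_k,F_l)$ with weights $\alpha_k\mu_l$. This proves (9), which gives (5) because $\lambda_i(R)=-1/(2\lambda_i(A_s))$. ∎

**Remark 1.** Neither restriction in Theorem 1 can be dropped. The condition $Q\ne0$ is tacit in [3]: for $Q=0$, both sides of (3) vanish whether or not $A$ is normal. The condition on $A_s$ is part of the statement in [3]. Without it, $A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix}$ and $Q=I$ would make the right side of (5) equal to $-1/3$.

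**Remark 2.** For symmetric $A$ we have $X=R$, and (5) is exactly von Neumann's inequality $\mathbf{Tr}(QR)\le\sum_i\lambda_i(Q)\lambda_i(R)$. Every proof of Theorem 1 must therefore establish or quote that inequality, and the projection argument establishes it here. Given (7), passing from symmetric to general $A$ costs one use of Cauchy–Schwarz. That step replaces the majorization theorem for matrix exponentials.

**Corollary 1** ([3, Corollary 1])**.** *If $A$ is normal and Hurwitz and $Q=qI$ with $q\ge0$, then $\rho_{\rm ss}(A;Q)=-\sum_i q/(2\lambda_i(A_s))$.*

*Proof.* As computed above, $X=U(-2\,\mathbf{Re}\,\Gamma)^{-1}U^{\mathrm H}=(-2A_s)^{-1}$. ∎

## IV. Cyclic Linear Dynamical Networks

For completeness, we derive the application made in [3]. Let $n\ge2$ and $a_i,c_i>0$, and consider

$$\dot x_1=-a_1x_1-c_nx_n+\xi_1,\qquad \dot x_i=-a_ix_i+c_{i-1}x_{i-1}+\xi_i\quad(2\le i\le n). \tag{10}$$

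The state matrix is $A=K-\mathbf{diag}[a_1,\dots,a_n]$, where the nonzero entries of $K$ are $K_{i+1,i}=c_i$ for $i<n$ and $K_{1n}=-c_n$. Let $\mathfrak a$ and $\mathfrak c$ be the geometric means of the $a_i$ and of the $c_i$, and let $\gamma=\mathfrak a/\mathfrak c$. Put $\beta=n\arccos\gamma$ if $\gamma\le1$, and $\beta=n\operatorname{arcosh}\gamma$ otherwise.

**Theorem 2** ([3, Theorem 2])**.** *If $\gamma>\cos(\pi/n)$, then $A$ is Hurwitz. If in addition $a_1=\dots=a_n$, then*

$$\rho_{\rm ss}(A;I)\ \ge\ L:=\begin{cases}\dfrac{n\tan(\beta/2)}{2\mathfrak c\sin(\beta/n)},&\gamma<1,\\[3mm] \dfrac{n^2}{4\mathfrak c},&\gamma=1,\\[3mm] \dfrac{n\tanh(\beta/2)}{2\mathfrak c\sinh(\beta/n)},&\gamma>1,\end{cases} \tag{11}$$

*with equality if and only if $c_1=\dots=c_n$.*

*Proof.* The characteristic equation of $A$ is $\prod_i(\lambda+a_i)=-\mathfrak c^n$. Stability follows from the classical phase argument for the secant criterion. Suppose that a root has $\mathbf{Re}\,\lambda\ge0$. Write $\lambda+a_i=r_ie^{\mathrm j\phi_i}$ with $|\phi_i|<\pi/2$, so that $a_i\le r_i\cos\phi_i$. Then $\prod_ir_i=\mathfrak c^n$ and $\sum_i|\phi_i|\ge\pi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we obtain $\gamma^n\le\prod_i\cos\phi_i\le\cos^n(\pi/n)$, a contradiction.

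If the $a_i$ are equal, the eigenvalues are $-\mathfrak a+\mathfrak ce^{\mathrm j\theta_k}$, where $\theta_k=(2k-1)\pi/n$ for $1\le k\le n$. For real $s$,

$$\prod_{k=1}^n(2\cosh s-2\cos\theta_k)=e^{-ns}\prod_{k=1}^n\big|e^s-e^{\mathrm j\theta_k}\big|^2=e^{-ns}(e^{ns}+1)^2=2+2\cosh ns.$$

Hence $2^{n-1}\prod_k(z-\cos\theta_k)=1+T_n(z)$ as polynomials, where $T_n$ is the Chebyshev polynomial of the first kind. By (3) and logarithmic differentiation of this identity,

$$\rho_{\rm ss}(A;I)\ \ge\ \sum_{k=1}^n\frac1{2\mathfrak c(\gamma-\cos\theta_k)}=\frac{T_n'(\gamma)}{2\mathfrak c\,(1+T_n(\gamma))}. \tag{12}$$

The relations $T_n(\cos s)=\cos ns$, $T_n(\cosh s)=\cosh ns$ and $T_n'(1)=n^2$ show that the right side equals $L$. By Theorem 1, equality holds exactly when $A$, or equivalently $K$, is normal. Since

$$K^{\mathrm T}K=\mathbf{diag}[c_1^2,\dots,c_n^2],\qquad KK^{\mathrm T}=\mathbf{diag}[c_n^2,c_1^2,\dots,c_{n-1}^2],$$

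this happens exactly when the $c_i$ are equal. ∎

For fixed $\beta$ and $\mathfrak c$, each expression in (11) grows like $n^2$, which is the scaling law of [3]. The bound of [3, Corollary 2] for a single output also follows, together with the exact value.

**Corollary 2.** *In (10), let $a_i=\mathfrak a$ and $c_i=\mathfrak c$ for all $i$, let $\gamma>\cos(\pi/n)$, and let $y=x_n$. Then*

$$\rho_{\rm ss}(A;Q)=\frac Ln\le\frac1{2\,(\mathfrak a-\mathfrak c\cos(\pi/n))}.$$

*Proof.* The signed cyclic permutation $Z=K/\mathfrak c$ is orthogonal and commutes with $A$, so $ZXZ^{\mathrm T}=X$. The diagonal entries of $X$ are therefore equal, and their sum is $L$ by Theorem 2. Finally, $L/n$ is the average of the summands in (12), and the largest of these is the stated bound. ∎

## V. Conclusion

We have derived the main theorem of [3] from the diagonal of the Lyapunov equation, written in coordinates where the states are uncorrelated. Choosing these coordinates to triangularize the Hurwitz matrix $A$ gives the lower bound and, for $Q\ne0$, its equality case. Choosing them to be orthonormal gives the upper bound when $A_s$ is Hurwitz.
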